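\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\sign}{sign}

\title{Parameter-Free Sign-SGD via a Harmonic Sum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sign-based optimizers save memory and communication, but their stepsize has to be tuned. The \textsc{ALIAS} method of Medyakov et al.\ computes it from the observed gradients. We give a short, self-contained proof of their main convergence theorem, which covers two stepsize options for smooth convex objectives with exact gradients. The proof rests on two observations. First, the second option is a special case of the first. Second, the accumulated error is convex in each local smoothness estimate, so its worst case is a harmonic sum. The resulting bound is at least as strong as the original one. A brief additional argument shows that a poor initial estimate of the optimality gap costs only a logarithm in a lower-order term, where the original analysis pays a polynomial factor.
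\end{abstract}

\section{Introduction}

The cost of training large models has renewed interest in optimizers that store and transmit little. A basic example is \textsc{Sign-SGD} \citep{bernstein}. With exact gradients, it minimizes a function $f$ by the iteration
\[
x^{t+1}=x^t-\gamma\sign(\nabla f(x^t)).
\]
A good stepsize $\gamma$ depends on the smoothness of $f$ and on the initial optimality gap, and the user rarely knows either. \citet{medyakov} proposed \textsc{ALIAS}, which estimates both during the run, and showed that it keeps the $\widetilde{\mathcal O}(1/\varepsilon^2)$ complexity of the tuned method.

The difficulty in the analysis is that the stepsizes depend on the trajectory, and each step is taken before the curvature along it has been measured. We show that this needs no special machinery: the error is never larger than for a fixed schedule of the form $1/\sqrt{a+bt}$.

\section{Brief Literature Review and Contributions}

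We recall the benchmark rate, describe the existing proof and the tools related to it, and then say what is new.

\subsection{Related work}

$\bullet$ \textbf{Sign-SGD.} Let $L_\infty$ be the smoothness constant in the $\ell_\infty$-norm and $\Delta^*$ the initial gap. With $\gamma=\sqrt{\Delta^*/(L_\infty T)}$, the argument of \citet{bernstein} bounds the average $\ell_1$-norm of the first $T$ gradients by $\mathcal O(\sqrt{\Delta^*L_\infty/T})$. \textit{This choice requires both constants.}

\noindent$\bullet$ \textbf{Parameter-free approaches.} \textsc{ALIAS} replaces $\Delta^*$ by a running maximum of lower bounds, in the spirit of D-Adaptation \citep{defazio}. It replaces $L_\infty T$ by a sum of local smoothness estimates, accumulated as in \textsc{AdaGrad} \citep{duchi}. \citet{bystrov} later carried this construction over to zeroth-order methods.

The only proof we know of the main theorem of \citet[Theorem~3.5]{medyakov} is the one in their Appendix~F.1. It starts with a lemma on the running maximum and a descent lemma. It then splits the error sum at the last time an estimate dominates the sum of its predecessors, bounds the head directly, and treats the tail by shifting the denominators and comparing with an integral. \textit{The two stepsize options, and the variant with known $L_\infty$, each need a concluding calculation of their own.}

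\noindent$\bullet$ \textbf{Sums with delayed denominators.} The error has the form $\sum_t a_t/(a_0+\dots+a_{t-1})$ with bounded $a_t$. Such sums are familiar in online learning. Lemma~14 of \citet{gaillard} gives essentially the estimate that we need, and \citet{li} use the same device for delayed \textsc{AdaGrad}. Importing it would already shorten the original proof. \textit{That route still needs a shift of the denominators, a telescoping correction and an integral comparison along the trajectory.}

\subsection{Contributions}

$\bullet$ \textbf{One method instead of two.} Option~II of \textsc{ALIAS} is Option~I started from an overestimate of $\Delta^*$. We prove one bound for every initial estimate. It contains both options and the variant with known $L_\infty$.

\noindent$\bullet$ \textbf{A worst case that can be read off.} The error is convex in each smoothness estimate, so we may take each estimate to be $0$ or $L_\infty$. The zeros drop out and a harmonic sum remains. This replaces the longest part of the original proof. Maximizing a separately convex function at a vertex is classical, and we claim only its use here. The one-step inequality \eqref{eq:step} is not new: it combines the calculations behind Lemmas~F.1 and~F.2 of \citet{medyakov}, and we prove it in place.

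\noindent$\bullet$ \textbf{Logarithmic dependence on the initial estimate.} The same inequalities, with a doubling argument in the spirit of \citet[Lemma~11]{defazio}, remove the factor $\Delta^*/d^0$ from the complexity of Option~I. The main proof does not use this refinement.

\section{Algorithm and Convergence Analysis}

$\bullet$ \textbf{Notation.} Superscripts index iterations, and $\sign$ acts coordinate-wise with $\sign(0)=0$. We write
\[
g^t=\nabla f(x^t),\qquad f^*=\inf f,\qquad \Delta^*=f(x^0)-f^*,\qquad G_T=\frac1T\sum_{t=0}^{T-1}\|g^t\|_1 .
\]
Accuracy $\varepsilon$ means $G_T\leqslant\varepsilon$, and $\widetilde{\mathcal O}$ hides logarithmic factors.

\noindent$\bullet$ \textbf{Assumptions.} The objective $f:\mathbb R^p\to\mathbb R$ satisfies the hypotheses of the original theorem.

\begin{assumption}[Smoothness]\label{as:smooth}
$\|\nabla f(x)-\nabla f(y)\|_1\leqslant L_\infty\|x-y\|_\infty$ for all $x,y$.
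\end{assumption}
\begin{assumption}[Convexity]\label{as:convex}
$f(x)\geqslant f(y)+\langle\nabla f(y),x-y\rangle$ for all $x,y$.
\end{assumption}
\begin{assumption}[Lower bound]\label{as:lower}
$f^*>-\infty$.
\end{assumption}

\subsection{Exact gradients setting}

Algorithm~\ref{alg:alias} with $c=0$ is \textsc{ALIAS}; the offset $c$ lets us treat its variants at the same time. The original description leaves the first denominator unspecified, since it is an empty sum in the text and involves a point $x^{-1}$ in the pseudocode. We therefore allow any value $\eta^0>0$.

\begin{algorithm}[ht]
\caption{\textsc{ALIAS} \citep{medyakov}, with the first step made explicit}\label{alg:alias}
\begin{algorithmic}[1]
\State \textbf{Input:} $x^0$, $d^0>0$, $\eta^0>0$, offset $c\in[0,L_\infty]$ (by default $0$), and $\widetilde f\leqslant f^*$ for Option II
\State $\widetilde d^{\,0}=0$
\For{$t=0,\dots,T-1$}
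\State Option I: $\gamma^t=\sqrt{d^t/\eta^t}$;\qquad Option II: $\gamma^t=\sqrt{D/\eta^t}$, where $D=f(x^0)-\widetilde f$
\State $x^{t+1}=x^t-\gamma^t\sign(g^t)$
\State $L_\infty^t=\|g^{t+1}-g^t\|_1/\gamma^t$;\qquad $\eta^{t+1}=c+\sum_{i=0}^tL_\infty^i$
\State $\widetilde d^{\,t+1}=\widetilde d^{\,t}+\gamma^t\langle g^{t+1},\sign(g^t)\rangle$;\qquad $d^{t+1}=\max(d^t,\widetilde d^{\,t+1})$
\EndFor
\end{algorithmic}
\end{algorithm}

If $g^t\neq0$, then $\gamma^t=\|x^{t+1}-x^t\|_\infty$, so $L_\infty^t$ is the difference quotient of the original method. If $g^t=0$, the method stays at a minimizer and $L_\infty^t=0$. In both cases $0\leqslant L_\infty^t\leqslant L_\infty$. Throughout, $x^0$ is not a minimizer and $\eta^1>0$, without which the second step is undefined.

\begin{theorem}\label{th:main}
Let Assumptions~\ref{as:smooth}--\ref{as:lower} be satisfied, let $T\geqslant1$, and put
\[
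K=1+\frac{L_\infty^0}{\eta^0}+\frac{L_\infty}{\eta^1}+\ln T .
\]
For every $d^0>0$, Algorithm~\ref{alg:alias} with Option~I satisfies
\begin{equation}\label{eq:main}
G_T\leqslant(K+3)\,\max(d^0,\Delta^*)\sqrt{\frac{L_\infty}{d^0\,T}} .
\end{equation}
Option~II produces the same iterates as Option~I with $d^0=D$, and hence satisfies $G_T\leqslant(K+3)\sqrt{DL_\infty/T}$.
\end{theorem}

The original proof uses two conventions. It bounds every denominator, including the first, from below by $L_\infty^0$, which means $\eta^0\geqslant L_\infty^0$. In its last line it treats $\widetilde f$ as an approximation of $f^*$, which means $D=\mathcal O(\Delta^*)$. With these written out, the original theorem reads as follows.

\begin{corollary}[Theorem~3.5 of \citealp{medyakov}]\label{cor:main}
Let Assumptions~\ref{as:smooth}--\ref{as:lower} be satisfied, with $c=0$, $\eta^0\geqslant L_\infty^0$ and $d^0<\Delta^*$. Options~I and~II reach accuracy $\varepsilon$ within
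\[
\widetilde{\mathcal O}\left(\frac{(\Delta^*)^2(L_\infty)^3}{d^0(L_\infty^0)^2\varepsilon^2}\right)
\qquad\text{and}\qquad
\widetilde{\mathcal O}\left(\frac{D\,(L_\infty)^3}{(L_\infty^0)^2\varepsilon^2}\right)
\]
iterations, respectively. If $D=\mathcal O(\Delta^*)$, the second bound holds with $\Delta^*$ in place of $D$.
\end{corollary}

\begin{remark}\label{rem:variants}
For $c=\eta^0=L_\infty$ we have $K\leqslant3+\ln T$, so the factor $(L_\infty/L_\infty^0)^2$ disappears from both complexities. This is Remark~3.6 of \citet{medyakov}. If instead $c=\eta^0$ is the difference quotient between $x^0$ and an auxiliary point $x^{-1}$, then $K\leqslant1+2L_\infty/\eta^0+\ln T$. The bounds of Corollary~\ref{cor:main} then hold with this first quotient in place of $L_\infty^0$.
\end{remark}

\paragraph{Discussion of the results.}
Put $\kappa=L_\infty/L_\infty^0\geqslant1$. The original proof arrives at the two bounds of Theorem~\ref{th:main} with $7\kappa\ln(\kappa T)$ in place of $K+3$. In the setting of Corollary~\ref{cor:main},
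\[
K+3\leqslant\kappa+5+\ln T\leqslant7\kappa\ln(\kappa T)\qquad(T\geqslant3).
\]
Thus nothing is lost, even in the constant, and $\kappa$ is added to the logarithm instead of multiplying it.

Theorem~\ref{th:main} needs neither convention. Its dependence on $\eta^0$ and $D$ comes from the method itself: Appendix~\ref{app:example} shows that no complexity bound can be independent of either.

The proof, in Appendix~\ref{app:main}, has three short steps and relies on no earlier lemma. We do not treat the stochastic, distributed or memory-efficient extensions of \textsc{ALIAS}.

\subsection{Dependence on the initial estimate}

A user who does not know $\Delta^*$ will choose $d^0$ very small, and Corollary~\ref{cor:main} then charges a factor $\Delta^*/d^0$. This is pessimistic, because large gradients force $d^t$ to grow.

\begin{theorem}\label{th:log}
In the setting of Theorem~\ref{th:main}, Option~I with $d^0\leqslant\Delta^*$ satisfies
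\[
G_T\leqslant4(K+1)\sqrt{\frac{\Delta^*L_\infty}{T}}
+\left(4+\log_2\frac{\Delta^*}{d^0}\right)\frac{\sqrt{(K+1)\Delta^*L_\infty}}{T}.
\]
\end{theorem}

\paragraph{Discussion of the results.}
Up to a constant, the leading term is the guarantee of Option~II with the exact value $\widetilde f=f^*$. Option~I attains it with no information on $f^*$ beyond $d^0\leqslant\Delta^*$. The proof is in Appendix~\ref{app:log}.

\section{Conclusion}

The main guarantee for \textsc{ALIAS} follows from one telescoping inequality and a harmonic sum. The argument treats both stepsize options together and allows any first step. With a doubling argument, it also shows that the initial estimate of the gap matters only logarithmically.

\appendix

\section{Proofs for \textsc{ALIAS}}

\subsection{Exact gradients setting}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Consider Option~I and put $B=\max(d^0,\Delta^*)$.

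\medskip\noindent\textbf{Step 1: telescoping.}
For any $x$ and $\gamma>0$, let $s=\sign(\nabla f(x))$ and $y=x-\gamma s$. Then
\begin{equation}\label{eq:step}
\gamma\|\nabla f(x)\|_1-\gamma\|\nabla f(y)-\nabla f(x)\|_1
\leqslant\gamma\langle\nabla f(y),s\rangle
\leqslant f(x)-f(y).
\end{equation}
The first inequality holds because $\langle\nabla f(x),s\rangle=\|\nabla f(x)\|_1$ and $\|s\|_\infty\leqslant1$, and the second is convexity. Summing over the first $n\leqslant T$ steps gives
\begin{equation}\label{eq:sum}
\sum_{t<n}\gamma^t\|g^t\|_1-\sum_{t<n}d^t\,\frac{L_\infty^t}{\eta^t}
\leqslant\widetilde d^{\,n}
\leqslant f(x^0)-f(x^n)\leqslant\Delta^*.
\end{equation}
Hence $d^0\leqslant d^t\leqslant B$ for all $t$. In particular, if $d^0=D\geqslant\Delta^*$, then $d^t=D$ for all $t$, which is Option~II.

\medskip\noindent\textbf{Step 2: the worst case.}
The sum $\sum_{t=1}^{T-1}L_\infty^t/\eta^t$ is the value at $a_t=L_\infty^t$ of
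\[
F(a)=\sum_{t=1}^{T-1}\frac{a_t}{\eta^1+a_1+\dots+a_{t-1}},\qquad a\in[0,L_\infty]^{T-1}.
\]
As a function of a single $a_i$, each summand is constant, linear, or of the form $u/(v+a_i)$ with $u\geqslant0$ and $v>0$, and so is convex. We can therefore move the coordinates one at a time to $0$ or $L_\infty$ without decreasing $F$. The nonzero summands are then $L_\infty/(\eta^1+kL_\infty)$ for $k=0,1,2,\dots$, and there are fewer than $T$ of them. Adding the term $t=0$,
\begin{equation}\label{eq:harmonic}
\sum_{t<T}\frac{L_\infty^t}{\eta^t}
\leqslant\frac{L_\infty^0}{\eta^0}+\frac{L_\infty}{\eta^1}+\sum_{k=1}^{T}\frac1k\leqslant K.
\end{equation}

\medskip\noindent\textbf{Step 3: averaging.}
Let $\gamma=\sqrt{d^0/(L_\infty T)}$. For $1\leqslant t<T$ we have $\eta^t\leqslant(t+1)L_\infty\leqslant L_\infty T$, so $\gamma^t\geqslant\gamma$. For $t=0$, inequality \eqref{eq:step} at $x^0$ and smoothness give $\gamma\|g^0\|_1\leqslant\Delta^*+\gamma^2L_\infty\leqslant2B$. By \eqref{eq:sum} and \eqref{eq:harmonic},
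\[
\gamma\,T\,G_T\leqslant2B+\sum_{t<T}\gamma^t\|g^t\|_1\leqslant2B+\Delta^*+BK\leqslant(K+3)B,
\]
which is \eqref{eq:main}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
Here $\eta^1=L_\infty^0\leqslant\eta^0$, so $K+3\leqslant\kappa+5+\ln T$ with $\kappa=L_\infty/L_\infty^0$. Put $A=\Delta^*\sqrt{L_\infty/d^0}/\varepsilon$ for Option~I and $A=\sqrt{DL_\infty}/\varepsilon$ for Option~II. By Theorem~\ref{th:main}, $G_T\leqslant\varepsilon$ whenever $\sqrt T\geqslant A(\kappa+5+\ln T)$. This holds for all $T$ beyond a threshold of order $1+A^2\bigl(\kappa^2+\ln^2(2+A)\bigr)$, and $A^2\kappa^2$ is the stated expression in each case.
\end{proof}

\subsection{Dependence on the initial estimate}\label{app:log}

\begin{proof}[Proof of Theorem~\ref{th:log}]
The sequence $d^t$ is non-decreasing and $\widetilde d^{\,n}\leqslant d^n\leqslant\Delta^*$. For $n\leqslant T$, inequalities \eqref{eq:sum} and \eqref{eq:harmonic} therefore give
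\begin{equation}\label{eq:prefix}
\sum_{t<n}\gamma^t\|g^t\|_1\leqslant(K+1)d^n
\qquad\text{and}\qquad
f(x^n)-f^*\leqslant(K+1)\Delta^*.
\end{equation}
Applying \eqref{eq:step} at $x^n$ with $\gamma=\sqrt{(K+1)\Delta^*/L_\infty}$, we obtain
\begin{equation}\label{eq:single}
\|g^n\|_1\leqslant\frac{f(x^n)-f^*}{\gamma}+\gamma L_\infty\leqslant2\sqrt{(K+1)\Delta^*L_\infty}.
\end{equation}
Partition $\{1,\dots,T-1\}$ into the sets
\[
I_j=\{t:\ 4^{-j-1}\Delta^*<d^t\leqslant4^{-j}\Delta^*\},\qquad0\leqslant j\leqslant\log_4(\Delta^*/d^0).
\]
On $I_j$ we have $\gamma^t\geqslant2^{-j-1}\sqrt{\Delta^*/(L_\infty T)}$. If $I_j$ is nonempty and $n$ is its largest element, the first bound in \eqref{eq:prefix} yields
\[
\sum_{t\in I_j\setminus\{n\}}\|g^t\|_1\leqslant2^{1-j}(K+1)\sqrt{\Delta^*L_\infty T}.
\]
These bounds add up to at most $4(K+1)\sqrt{\Delta^*L_\infty T}$. The indices left out are $0$ and the largest element of each nonempty $I_j$. There are at most $2+\log_4(\Delta^*/d^0)$ of them, and \eqref{eq:single} applies to each. Dividing by $T$ completes the proof.
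\end{proof}

\subsection{The role of the two conventions}\label{app:example}

Take $f(x)=x^2/2$ on $\mathbb R$, with starting point $1$ and $c=0$. Then $L_\infty=L_\infty^0=1$, $\Delta^*=1/2$ and $G_1=1$. Whenever the iterate $x^t$ is nonzero, $L_\infty^t=1$ and $|g^t|+|g^{t+1}|\geqslant\gamma^t$.

\noindent$\bullet$ \textbf{The first step.} For $T\geqslant2$ we get $G_T\geqslant\gamma^0/T$. For fixed $\varepsilon<1$, the number of iterations needed thus tends to infinity as $\eta^0\to0$, under either option.

\noindent$\bullet$ \textbf{The lower bound $\widetilde f$.} Run Option~II with $\eta^0=1$ and a transcendental $D>1/2$. By induction, $\eta^t=\max(t,1)$ and $x^t=1+b_t\sqrt D$ with $b_t$ algebraic, so no iterate is zero. For $T\geqslant2$,
\[
G_T\geqslant\frac1{2T}\sum_{t=0}^{T-2}\gamma^t\geqslant\frac14\sqrt{\frac DT}.
\]
Accuracy $\varepsilon<1$ therefore takes at least $D/(16\varepsilon^2)$ iterations, so $D$ cannot be replaced by $\Delta^*$ for an arbitrary lower bound $\widetilde f$.

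\end{document}
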